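\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptionC}{Assumption (C)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Delta-Convexity of Discounted Values for Periodic-Review Inventory Systems with Setup Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feinberg and Kraemer proved continuity of the infinite-horizon discounted value function for single-commodity inventory problems with i.i.d.\ demand, setup costs, convex holding costs, possibly bounded storage and orders, and backorders or lost sales. For discount factors in $(0,1)$, this paper gives a necessary and sufficient condition for this function to be finite, and it proves that the function, when finite, is delta-convex, that is, a difference of two convex functions. This local regularity is best possible: every delta-convex function on a unit interval is, up to a translation and an additive constant, the restriction of such a value function. The finiteness criterion and delta-convexity extend to concave ordering costs and to a class of nonconvex holding costs. For holding costs whose derivatives have bounded total variation, delta-convexity is also proved for several commodities with joint setup costs, individual capacities, and dependent demands.
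\end{abstract}

\section{Introduction}

The study of periodic-review inventory systems with setup costs goes back to Arrow, Harris, and Marschak~\cite{AHM}, and since the work of Scarf~\cite{Scarf} it has relied on shape properties of value functions; see the texts~\cite{Porteus,Zipkin}. A setup cost $K$ destroys convexity. The usual substitutes are $K$-convexity and, for bounded order sizes, $CK$-convexity~\cite{GS}. These are inequalities with a slack of order $K$. They are designed to describe optimal policies, and they say little about the value function on small scales.

Feinberg and Liang~\cite{FL} derived continuity of discounted values from the structure of optimal policies for the model with convex holding costs, backorders, and no constraints. Feinberg and Kraemer~\cite[Theorem 2.2]{FK} proved continuity for eight models, in which orders and storage may be bounded and unmet demand is either backordered or lost. They also showed that the value function is finite if orders are unbounded, and that otherwise it is finite everywhere or nowhere. Their proof compares the problem with its version without setup costs and applies a generalization of Berge's maximum theorem. As explained in~\cite{FK}, such results are needed to justify approximate and estimated models.

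This paper determines the exact local regularity of the value function in these eight models, for discount factors in $(0,1)$. Theorem~\ref{thm:main} decides finiteness by the convergence of an explicit series, and it states that a finite value function is delta-convex. In particular, it is locally Lipschitz and twice differentiable almost everywhere. The assumptions are weaker than in~\cite{FK}: the ordering cost may be any unbounded concave function vanishing at zero, and the holding cost may itself be delta-convex, provided that it is convex near $-\infty$ and tends to infinity at $+\infty$. Theorem~\ref{thm:converse} is a converse. Already under the assumptions of~\cite{FK}, every delta-convex function on a unit interval occurs, up to a translation and a constant, as a piece of a value function. Theorem~\ref{thm:multi} concerns holding costs whose derivatives have bounded total variation. It gives a bound on the convex part of the value function that does not depend on the ordering cost, and it covers several commodities with individual capacities and dependent demands. For one commodity with i.i.d.\ demand and convex Lipschitz holding costs, this bound implies that the value is Lipschitz in the demand distribution for the stop-loss metric (Corollary~\ref{cor:demand}).

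Several earlier results and ideas are related to ours. General conditions for Lipschitz continuity of values of Markov decision processes (MDPs) are given by Hinderer~\cite{Hinderer}. For lot sizing on a finite scenario tree, Guan~\cite{Guan} showed that the value function is continuous and piecewise linear. Delta-convexity does not follow from this by approximation, since every continuous function on a compact interval is a uniform limit of piecewise linear ones. We compare three trajectories, as in the standard proofs of semiconcavity in optimal control~\cite{CS}. Those proofs require semiconcave data, whereas here the holding cost and the constraints create convex kinks. We perturb the orders so that each kink is transported only by the cumulative demand and by integer multiples of the order capacity. This is a counterpart of the structure of extreme production plans found by Florian and Klein~\cite{FlK} and of the production path properties in~\cite{Guan}. Lemma~\ref{lem:band} is a variant of the $X$--$Y$ band of Chen and Lambrecht~\cite{CL}. The passage from a class of value functions to a probability metric follows M\"uller~\cite{Muller}.

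Section~\ref{sec:model} describes the models and states the results. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and shows by an example that the condition near $-\infty$ cannot be dropped. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:multi} proves the remaining statements.

\section{Model Description and Main Results}\label{sec:model}

We write $\RR_+=[0,+\infty)$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, and $a^+=a\vee0$. The Lipschitz constant of a function $f$ on a set $I$ is $\Lip(f;I)$.

\begin{definition}
A real-valued function on an interval is \emph{delta-convex} (DC) if it is the restriction of a difference of two convex functions $\RR\to\RR$.
\end{definition}

A function $f:\RR\to\RR$ is DC if and only if it is continuous and its distributional second derivative $f''$ is a finite signed measure on each bounded interval. In particular, the property is local; see Hartman~\cite{Hartman}. The positive part of the measure $f''$ is denoted by $(f'')^+$. A DC function is locally Lipschitz, has finite one-sided derivatives of locally bounded variation, is differentiable outside a countable set, and has a second-order expansion almost everywhere.

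The inventory model has the following parameters:
\begin{enumerate}
\item a discount factor $\alpha\in(0,1)$;
\item an order capacity $\bar a\in(0,+\infty]$ and a storage capacity $\bar x\in(0,+\infty]$;
\item the map $T(x)=x$ for backorders, or $T(x)=x^+$ for lost sales;
\item i.i.d.\ nonnegative demands $D,D_1,D_2,\dots$, with sums $\bS_t=D_1+\dots+D_t$ and $\bS_0=0$;
\item an ordering cost $C:\RR_+\to\RR_+$ and a holding/shortage cost $g:\RR\to\RR_+$.
\end{enumerate}
As in~\cite{FK}, the model is called (U) if both capacities are infinite, (BO) if only $\bar a$ is finite, (BS) if only $\bar x$ is finite, and (BOS) if both are finite. The state space is $\XX=\{x\in T(\RR):x\le\bar x\}$, and the feasible orders are $A(x)=\{a\in\RR_+:a\le\bar a,\ x+a\le\bar x\}$. The dynamics and the one-step cost are
\[
x_{t+1}=T(x_t+a_t-D_{t+1}),\qquad c(x,a)=C(a)+\EE g(x+a-D).
\]
With the infimum taken over all randomized history-dependent policies, let
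\begin{gather*}
v_\alpha(x)=\inf_\pi\EE^\pi_x\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\\
V_\alpha(x)=\EE v_\alpha(T(x-D)),\qquad W_\alpha(x)=\EE g(x-D)+\alpha V_\alpha(x).
\end{gather*}

\begin{assumptionC}
\begin{enumerate}
\item[]
\item The function $C$ is concave, $C(0)=0$, and $C(a)\to+\infty$ as $a\to+\infty$.
\item The function $g$ is DC, it is convex on $(-\infty,b]$ for some $b\le0$, and $g(x)\to+\infty$ as $x\to+\infty$.
\item $\EE D<+\infty$, and $\EE g(x-D)<+\infty$ for all $x\in\RR$.
\end{enumerate}
\end{assumptionC}

We say that the costs are \emph{standard} if
\[
C(a)=K\one{a>0}+\bar ca,\qquad g=h\circ T,
\]
where $K,\bar c>0$, the function $h:\RR\to\RR_+$ is convex, $h(x)\to+\infty$ as $|x|\to+\infty$, and $\EE h(x-D)<+\infty$ for all $x$. These are the costs in~\cite{FK}, and they satisfy Assumption~(C). The three functions proved there to be continuous are $v_\alpha$, $V_\alpha$, and $G_\alpha(x)=\bar cx+W_\alpha(x)$. Assumption~(C) also admits incremental quantity discounts and penalties for lost sales.

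\begin{theorem}\label{thm:main}
Let Assumption~\textup{(C)} hold, and consider any of the models \textup{(U, BO, BS, BOS)} with backorders or with lost sales.
\begin{enumerate}
\item For the models with lost sales and for \textup{(U, BS)} with backorders, the functions $v_\alpha$, $V_\alpha$, and $W_\alpha$ are finite on $\XX$. For \textup{(BO, BOS)} with backorders, they are finite on $\XX$ if
\begin{equation}\label{eq:criterion}
\sum_{t=1}^\infty\alpha^t\,\EE g\bigl(-(\bS_t-t\bar a)^+\bigr)<+\infty,
\end{equation}
and they are identically $+\infty$ otherwise.
\item If these functions are finite, then they are DC on $\XX$. For standard costs, so is $G_\alpha$.
\end{enumerate}
\end{theorem}

The next theorem shows that the second statement cannot be replaced by a stronger local property, even for standard costs and bounded demand. The number $8$ in its formulation only fixes the unit in which inventory is measured.

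\begin{theorem}\label{thm:converse}
Fix $\alpha\in(0,1)$, $\bar c>0$, $\bar a,\bar x\in[8,+\infty]$, and either backorders or lost sales. For each DC function $f$ on $[0,1]$, there are a demand with values in $[2,4]$ and standard costs, with the given $\bar c$ and a Lipschitz function $h$, such that $v_\alpha(7+x)-f(x)$ is constant on $[0,1]$.
\end{theorem}

For example, convex and concave kinks of $v_\alpha$ may both be dense in an interval. It is also possible that $v_\alpha$ is continuously differentiable on an interval while its derivative is neither H\"older nor absolutely continuous there.

Now consider $n$ commodities. Commodity $i$ has its own parameters $\bar a_i,\bar x_i,T_i,g_i$ and state space $\XX_i$, and it obeys the constraints and dynamics above. The demand vectors $D_t\in\RR^n_+$ form an arbitrary process adapted to a filtration $(\mathcal F_t)$, with $\sum_t\alpha^t\EE|D_t|<+\infty$. Neither the demands nor the filtration depend on the initial state or the orders. The order vector $a_t$ is $\mathcal F_t$-measurable, and the cost in period $t$ is
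\[
C(a_t)+\sum_{i=1}^ng_i(x_{t,i}+a_{t,i}-D_{t+1,i}).
\]
The infimum of the expected total discounted costs from the initial state $x$ is again denoted by $v_\alpha(x)$.

\begin{theorem}\label{thm:multi}
Let $C:\RR^n_+\to\RR_+$ be a concave Borel function with $C(0)=0$. Let each $g_i:\RR\to\RR_+$ be DC, with finite $\ell_i=\Lip(g_i;\RR)$ and $m_i=(g_i'')^+(\RR)$. Then
\[
v_\alpha(x)=\sum_{i=1}^n\Psi_i(x_i)-\Phi(x),\qquad x\in\XX_1\times\dots\times\XX_n,
\]
for convex functions $\Phi:\RR^n\to\RR$ and $\Psi_i:\RR\to\RR$. The function $\Psi_i$ depends neither on $C$ nor on the other commodities, and
\begin{equation}\label{eq:mass}
\Psi_i''(\RR)\le\frac{2}{(1-\alpha)^2}\Bigl(m_i+\frac{2\ell_i}{1-\alpha}\Bigr).
\end{equation}
\end{theorem}

This theorem covers the joint replenishment costs $C(a)=K(\{i:a_i>0\})+\sum_i\bar c_ia_i$, where $\bar c_i\ge0$ and $K$ is any nondecreasing set function with $K(\emptyset)=0$. The following corollary returns to one commodity with i.i.d.\ demand.

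\begin{corollary}\label{cor:demand}
Consider any of the eight single-commodity models with standard costs, and suppose that $\ell=\Lip(h;\RR)<+\infty$. Let $v_\alpha$ and $\tilde v_\alpha$ be the values for demands $D$ and $\tilde D$ with finite means. Then
\[
\sup_{x\in\XX}|v_\alpha(x)-\tilde v_\alpha(x)|\le\frac{25\,\ell}{(1-\alpha)^4}\,\sup_{r\ge0}\bigl|\EE(D-r)^+-\EE(\tilde D-r)^+\bigr|.
\]
\end{corollary}

The supremum on the right is the stop-loss distance, which never exceeds the Wasserstein distance of order one. The constant does not depend on $K$, $\bar c$, $\bar a$, or $\bar x$.

\section{Proof of Theorem~\ref{thm:main} and Example}\label{sec:main}

We first extend the model to all initial states $x_0\in\RR$. Every order in $\bar A=[0,\bar a]\cap\RR$ is allowed, and stock exceeding the storage capacity is discarded:
\begin{equation}\label{eq:extended}
y_t=(x_t+a_t)\wedge\bar x,\qquad z_t=y_t-D_{t+1},\qquad x_{t+1}=T(z_t).
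\end{equation}
The cost in period $t$ is $C(a_t)+g(z_t)$. Note that $x_t\in\XX$ for $t\ge1$. The function $C$ is nondecreasing, because it is concave and nonnegative on $\RR_+$. Thus, if $x_0\in\XX$, replacing each $a_t$ by $y_t-x_t\in A(x_t)$ preserves the trajectory and does not increase the cost. The value of the extended model therefore equals $v_\alpha$ on $\XX$. In this section $v_\alpha$, $V_\alpha$, and $W_\alpha$ refer to the extended model.

We use the following result of Feinberg, Kasyanov, and Zadoianchuk~\cite[Theorem 2]{FKZ}. Suppose that the one-step cost of an MDP is nonnegative and lower semicontinuous, that its sublevel sets over each compact set of states are compact, and that the transition probability is weakly continuous. Then value iteration started at zero produces the finite-horizon values and increases to the discounted value. This value is lower semicontinuous and satisfies the optimality equation, and some stationary optimal policy attains the minimum in that equation.

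For the extended model these hypotheses follow from Assumption~(C), Fatou's lemma, and the continuity of the maps in~\eqref{eq:extended}. Hence $v_\alpha$ and $W_\alpha$ are lower semicontinuous, and
\begin{equation}\label{eq:bellman}
v_\alpha(x)=\min_{a\in\bar A}\bigl\{C(a)+W_\alpha((x+a)\wedge\bar x)\bigr\},\qquad x\in\RR.
\end{equation}
Let $\phi$ be a stationary optimal policy attaining this minimum. Let $\phi^0$ order nothing at time $0$ and follow $\phi$ afterward. The cost of $\phi^0$ is $W_\alpha(x\wedge\bar x)$, which is the least cost among policies with $a_0=0$.

We may also use orders that are measurable functions of past demands. Indeed, $D_{t+1}$ is independent of the past, so the conditional distributions of such orders given the state-action history define a randomized policy with the same expected costs.

The first lemma collects the required moment estimates. Define the nondecreasing function
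\[
\gamma(r)=\max\{g(z):-r^+\le z\le0\},\qquad r\in\RR,
\]
and let $\gamma_0=\max_{[b,0]}g$. Convexity of $g$ on $(-\infty,b]$ gives
\begin{equation}\label{eq:gamma}
g(-r^+)\le\gamma(r)\le g(-r^+)+\gamma_0,\qquad\gamma(-z)\le g(z)+\gamma_0,\qquad r,z\in\RR.
\end{equation}
For (BO, BOS) with backorders and $0\le s\le t$, let
\[
M_{s,s}=0,\qquad M_{s,t+1}=(M_{s,t}+D_{t+1}-\bar a)^+.
\]
For the other six models, let $M_{s,t}=0$. In all cases put $Q_{s,t}=M_{s,t}+D_{t+1}$. This random variable has the same distribution as $Q_{0,t-s}$.

\begin{lemma}\label{lem:finite}
For \textup{(BO, BOS)} with backorders, if~\eqref{eq:criterion} fails, then $v_\alpha\equiv+\infty$. In all other cases,
\begin{equation}\label{eq:moment}
\sum_{t=0}^\infty\alpha^t\,\EE\gamma(r+Q_{0,t})<+\infty,\qquad r\in\RR,
\end{equation}
and $v_\alpha(x)\le W_\alpha(x\wedge\bar x)<+\infty$ for all $x\in\RR$.
\end{lemma}

\begin{proof}
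For the six models with $M_{s,t}=0$, inequality~\eqref{eq:moment} follows from~\eqref{eq:gamma} and Assumption~(C). For the remaining two, let $Z_t=\bS_t-t\bar a$ and
\[
F(r)=\sum_{t=0}^\infty\alpha^t\,\EE\gamma(r+Z_t).
\]
The function $F$ is nondecreasing, and $F(r)=\gamma(r)+\alpha\EE F(r+D-\bar a)$. If $D\le\bar a$ almost surely, then $F(r)\le\gamma(r)/(1-\alpha)$. Otherwise $p=P(D\ge\bar a+\eta)>0$ for some $\eta>0$, and $F(r)\ge\alpha pF(r+\eta)$. Thus $F$ is finite everywhere or nowhere. By~\eqref{eq:gamma}, $F(0)$ is finite if and only if~\eqref{eq:criterion} holds.

Under every policy started at $x$ we have $z_t\le x-Z_{t+1}$, and so $g(z_t)\ge\gamma(Z_{t+1}-x)-\gamma_0$. Hence $F\equiv+\infty$ implies $v_\alpha\equiv+\infty$. Suppose that $F$ is finite. Since
\[
Q_{0,t}\le\bar a+M_{0,t+1}=\bar a+\max_{0\le j\le t+1}(Z_{t+1}-Z_j),
\]
we have $\EE\gamma(r+Q_{0,t})\le\sum_{j=0}^{t+1}\EE\gamma(r+\bar a+Z_j)$. The series in~\eqref{eq:moment} is therefore at most $F(r+\bar a)/(\alpha(1-\alpha))$.

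Finally, let~\eqref{eq:moment} hold, and use the orders $a_0=0$ and $a_t=\bar a\wedge(-x_t)^+$ for $t\ge1$. By induction, $-|x|-M_{0,t}\le y_t\le|x|$. Thus $g(z_t)\le\gamma(|x|+Q_{0,t})+\max_{[0,|x|]}g$. Also $a_t\le|x|+\bS_t$ and $C(a)\le C(1)(1+a)$. This policy has a finite cost, so $W_\alpha(x\wedge\bar x)<+\infty$.
\end{proof}

Call $g$ \emph{steep} if its right derivative tends to $-\infty$ at $-\infty$. If $g$ is not steep, then this derivative has a finite limit at $-\infty$. The next lemma locates the optimal trajectories.

\begin{lemma}\label{lem:band}
Let~\eqref{eq:moment} hold, and let $B>0$. There is a number $R\ge B$ such that, under $\phi$ and under $\phi^0$, for every initial state in $[-B,B]$:
\begin{enumerate}
\item $y_t\le R$ for all $t$;
\item if $g$ is steep and $y_s\ge-B$, then $y_t\ge-R-M_{s,t}$ for all $t\ge s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both statements remain true when $R$ increases, so they can be proved separately. The first is clear if $\bar x<+\infty$. Otherwise $W_\alpha$ is finite and lower semicontinuous, and it tends to $+\infty$ at $+\infty$ by Fatou's lemma. Let $R$ be its largest minimizer on $[B,+\infty)$. At a state $x\le R$, ordering beyond $R$ is strictly worse in~\eqref{eq:bellman} than ordering up to $R$. This proves the first statement.

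With lost sales, the second statement holds because $y_t\ge0$ for $t\ge1$. Consider backorders, and choose $b_0\le b$ such that $g$ is nonincreasing on $(-\infty,b_0]$. We claim that $v_\alpha$ is nonincreasing there too. Let $x<x'\le b_0$, take the optimal trajectory from $x$, and put
\[
x'_t=x_t\vee(x'-\bS_t),\qquad y'_t=y_t\vee(x'-\bS_t).
\]
This is a feasible trajectory from $x'$, with orders $y'_t-x'_t\in[0,a_t]$. For each $t$, either $z'_t=z_t$ or $z_t<z'_t\le b_0$. Hence $v_\alpha(x')\le v_\alpha(x)$.

Let $\eta=\bar a\wedge1$. Since $g$ is steep, there is $b_1\le b_0$ such that all difference quotients of $g$ on $(-\infty,b_1]$ are less than $-C(\eta)/\eta$. By the claim, the same holds for $W_\alpha$. Suppose that $a=\phi(x)$ satisfies $a<\bar a$ and $x+a<b_1-1$. Then $a'=(a+\eta)\wedge\bar a$ satisfies $a'>a$, $a'\ge\eta$, and $x+a'\le b_1$. Concavity of $C$ and $C(0)=0$ give
\[
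C(a')-C(a)\le(a'-a)\frac{C(a')}{a'}\le(a'-a)\frac{C(\eta)}{\eta}<W_\alpha(x+a)-W_\alpha(x+a'),
\]
which contradicts~\eqref{eq:bellman}. Consequently $y_{t+1}\ge(y_t-D_{t+1}+\bar a)\wedge(b_1-1)$ for all $t\ge0$. The second statement follows by induction on $t$, with any $R\ge B\vee(1-b_1)$.
\end{proof}

For $r\ge0$, define the second difference and the tent function by
\[
\Delta_rf(x)=f(x+r)+f(x-r)-2f(x),\qquad\Lambda_r(u)=(r-|u|)^+.
\]
Every DC function $f$ on $\RR$ satisfies
\begin{equation}\label{eq:tent}
\Delta_rf(x)=\int\Lambda_r(u-x)\,f''(du).
\end{equation}
Let $\nu=(g'')^+$. Let $\Gamma_t=\{0,\bar a,\dots,(t+1)\bar a\}$ if $\bar a<+\infty$, and $\Gamma_t=\{0\}$ otherwise. The following lemma is the main step. It concerns a fixed sequence of demands, and the only property of $g$ that it uses is delta-convexity.

\begin{lemma}\label{lem:coupling}
Consider a trajectory~\eqref{eq:extended} from $x\in\RR$ with arbitrary orders $a_t\in\bar A$, and let $\varepsilon>0$. There are $\delta_t\ge0$ and $k_t\in\Gamma_t$, which are Borel functions of $a_0,\dots,a_t,D_1,\dots,D_t$, with the following properties. The orders $a_t-\delta_t$ and $a_t+\delta_t$ belong to $\bar A$. If the former are used from $x+\varepsilon$ and the latter from $x-\varepsilon$, then the resulting levels $\overline z_t$ and $\underline z_t$ satisfy
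\begin{equation}\label{eq:coupling}
g(\overline z_t)+g(\underline z_t)-2g(z_t)\le\int_{J_t}\Lambda_\varepsilon(u+\bS_{t+1}-k_t-x)\,\nu(du)+\Lip(g;J_t)\sum_{s=0}^t(\beta_s+\lambda_s).
\end{equation}
Here $J_t=[z_t-\varepsilon,z_t+\varepsilon]$ and
\[
\beta_s=\one{y_s>\bar x-\varepsilon}\Lambda_\varepsilon(\bar x+\bS_s-k_s-x),\qquad\lambda_s=\Lambda_\varepsilon(\bS_{s+1}-k_s-x),
\]
except that $\beta_s=0$ if $\bar x=+\infty$, and $\lambda_s=0$ for backorders.
\end{lemma}

\begin{proof}
We follow the levels $\underline w\le w\le\overline w$ of the three systems through the operations in~\eqref{eq:extended}. The \emph{gaps} of such a triple are $w-\underline w$ and $\overline w-w$. Its \emph{radius} $r$ is the smaller gap, its \emph{skew} $e$ is the larger gap minus the smaller one, and its \emph{tent} is the function $\tau(u)=\Lambda_r(u-w)$. Initially $r=\varepsilon$, $e=0$, and $\tau(u)=\Lambda_\varepsilon(u-x)$.

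\emph{Ordering.} If the middle system orders $a$, let $\delta=\min\{a,\bar a-a,r\}$. The upper system orders $a-\delta\in\bar A$, and the lower one orders $a+\delta\in\bar A$. Both gaps decrease by $\delta$, and the skew is unchanged. The new tent is $\tau_1(u)=(r-\delta-|u-w-a|)^+$. If $\delta=r$, then $\tau_1=0$. By the triangle inequality, $\tau_1(u)\le\tau(u)$ if $\delta=a$, and $\tau_1(u)\le\tau(u-\bar a)$ if $\delta=\bar a-a$.

\emph{Demand.} Subtracting a demand $d$ preserves the gaps and changes the tent to $\tau(u+d)$.

\emph{Truncation.} Apply the map $w\mapsto w\wedge q$, where $q\in\RR$. It preserves the order of the levels and does not increase the gaps. We claim that the tent does not increase and that the skew increases by at most $\tau(q)$. If $w\le q$, the middle level is unchanged and the new radius is $r\wedge(q-w)=r-\tau(q)$, which proves the claim. If $w>q$, the upper gap becomes zero, so the new tent vanishes. The new skew is then the new lower gap, which is at most $(r+e-(w-q))^+\le e+\tau(q)$. By symmetry, the claim also holds for the map $w\mapsto w\vee q$.

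Let $\delta_t$ be the value of $\delta$ in period $t$. By induction, the gaps never exceed $\varepsilon$, and there are $k_t\in\Gamma_t$ such that the tent just after the order in period $t$ is at most $\Lambda_\varepsilon(u+\bS_t-k_t-x)$. The tent of $(\underline z_t,z_t,\overline z_t)$ is then at most $\Lambda_\varepsilon(u+\bS_{t+1}-k_t-x)$.

Just after the order in period $s$, the tent vanishes at $\bar x$ unless $x_s+a_s>\bar x-\varepsilon$, that is, unless $y_s>\bar x-\varepsilon$. Hence the truncation at $\bar x$ in that period adds at most $\beta_s$ to the skew. Similarly, the map $T$ adds at most $\lambda_s$. The skew $e$ of $(\underline z_t,z_t,\overline z_t)$ is thus at most $\sum_{s\le t}(\beta_s+\lambda_s)$. If $r$ is the radius of this triple, then
\[
g(\overline z_t)+g(\underline z_t)-2g(z_t)\le\Delta_rg(z_t)+\Lip(g;J_t)\,e.
\]
Its tent vanishes outside $J_t$, so~\eqref{eq:coupling} follows from~\eqref{eq:tent}.
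\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first statement follows from Lemma~\ref{lem:finite}, because $\alpha>0$. For the second, let~\eqref{eq:moment} hold, fix $B>0$, and take $R$ from Lemma~\ref{lem:band}. Define
\[
I_{s,t}=\begin{cases}[-R-B-Q_{s,t},\,R+B],&\text{if $g$ is steep},\\(-\infty,R+B],&\text{otherwise},\end{cases}
\qquad\ell_{s,t}=\Lip(g;I_{s,t}).
\]
These intervals depend on the demands, but not on the initial state or the orders. We claim that
\begin{equation}\label{eq:summable}
\sum_{t=0}^\infty\alpha^t\,\EE\Bigl[\nu(I_{0,t})+\sum_{s=0}^t\ell_{s,t}\Bigr]<+\infty.
\end{equation}
If $g$ is not steep, then $\nu(I_{0,t})$ and $\ell_{s,t}$ are finite constants, and the claim is clear. Let $g$ be steep. For large $r$, both $\nu([-r,R+B])$ and $\Lip(g;[-r,R+B])$ are at most a constant plus $|g'_-(-r)|$, where $g'_-$ is the left derivative. By convexity,
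\[
|g'_-(-r)|\le g(-r-1)-g(-r)\le\gamma(r+1).
\]
Thus~\eqref{eq:moment} gives $\sum_t\alpha^t\EE[\nu(I_{0,t})+\ell_{0,t}]<+\infty$. Since $\EE\ell_{s,t}=\EE\ell_{0,t-s}$, we have $\sum_t\sum_{s\le t}\alpha^t\EE\ell_{s,t}=(1-\alpha)^{-1}\sum_t\alpha^t\EE\ell_{0,t}$, and~\eqref{eq:summable} follows.

By~\eqref{eq:summable}, the following formula, for Borel functions $f\ge0$, defines a finite measure $\mu$ on $\RR$:
\[
\int f\,d\mu=\sum_{t=0}^\infty\alpha^t\,\EE\Bigl[\int_{I_{0,t}}f(u+\bS_{t+1})\,\nu(du)+\sum_{s=0}^t\ell_{s,t}\bigl(f(\bar x+\bS_s)+f(\bS_{s+1})\bigr)\Bigr].
\]
The terms containing $\bar x$ are omitted if $\bar x=+\infty$. Let $\Gamma=\bigcup_t\Gamma_t$ and $\sigma(E)=\sum_{k\in\Gamma}\mu(E+k)$. A point belongs to at most $1+2B/\bar a$ of the sets $[-B,B]+k$, $k\in\Gamma$. Hence $\sigma([-B,B])<+\infty$, and
\[
\Psi(x)=\int_{[-B,B]}(x-u)^+\,\sigma(du)
\]
is a finite convex function.

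Let $\varepsilon>0$ and $[x-\varepsilon,x+\varepsilon]\subset[-B,B]$, and apply Lemma~\ref{lem:coupling} to the trajectory of $\phi$ from $x$. Since $y_0\ge-B$ and $\varepsilon\le B$, Lemma~\ref{lem:band} gives $J_t\subset I_{0,t}$. If $\beta_s>0$, then $y_s>\bar x-\varepsilon>-B$, and the same lemma gives $J_t\subset I_{s,t}$. If $\lambda_s>0$, then sales are lost and $I_{s,t}=I_{0,t}$. In all cases,
\[
\Lip(g;J_t)(\beta_s+\lambda_s)\le\ell_{s,t}(\beta_s+\lambda_s).
\]
Concavity gives $C(a_t-\delta_t)+C(a_t+\delta_t)\le2C(a_t)$. Add this inequality to~\eqref{eq:coupling}, and bound each term containing $k_s$ or $k_t$ by the sum of the corresponding terms over all $k\in\Gamma$. After discounting, summing over $t$, and taking expectations, we obtain
\begin{equation}\label{eq:second}
\Delta_\varepsilon v_\alpha(x)\le\sum_{k\in\Gamma}\int\Lambda_\varepsilon(u-k-x)\,\mu(du)=\int\Lambda_\varepsilon(u-x)\,\sigma(du)=\Delta_\varepsilon\Psi(x).
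\end{equation}
Thus $\Psi-v_\alpha$ is midpoint convex on $(-B,B)$. It is bounded above there because $v_\alpha\ge0$. A real-valued midpoint convex function on an open convex set is convex if it is locally bounded above~\cite{BD}. Therefore $v_\alpha=\Psi-(\Psi-v_\alpha)$ is a difference of convex functions on $(-B,B)$. Since $B$ is arbitrary, $v_\alpha$ is DC on $\RR$.

Next, apply the same argument to $\phi^0$. The equality $a_0=0$ forces $\delta_0=0$, so the two perturbed policies also order nothing at time $0$. Hence~\eqref{eq:second} holds for the function $x\mapsto W_\alpha(x\wedge\bar x)$. This function is DC on $\RR$, and $W_\alpha$ is DC on $\XX$.

Finally, let $L(x)=\EE g(x-D)$. By~\eqref{eq:tent},
\[
\Delta_\varepsilon L(x)\le\EE\int_{I_{0,0}}\Lambda_\varepsilon(u+D_1-x)\,\nu(du)\le\Delta_\varepsilon\Psi(x).
\]
Thus $L$ is DC on $\RR$, and $V_\alpha=(W_\alpha-L)/\alpha$ is DC on $\XX$. For standard costs, $G_\alpha$ differs from $W_\alpha$ by a linear function.
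\end{proof}

If convexity of $g$ near $-\infty$ is deleted from Assumption~(C), then a finite value function need not even be continuous.

\begin{example}
Consider (BO) with backorders, $\bar a=1$, $D=4$, and $C(a)=K\one{a>0}+\bar ca$. For $t\ge1$, let $\chi_t:\RR\to[0,1]$ be a continuous piecewise linear function that equals $1$ on $[-3t-\frac32,-3t-\frac1{t+1}]$ and vanishes outside $(-3t-2,-3t)$. For $N>0$, the function
\[
g(z)=|z|+N\sum_{t=1}^\infty\alpha^{-t}\chi_t(z)
\]
is DC. From any state, three orders suffice to reach a multiple of $3$. Ordering one unit in every later period keeps the state in $3\mathbb Z$, where all $\chi_t$ vanish. Hence $v_\alpha$ is finite, and $v_\alpha(0)\le\sum_{t\ge0}\alpha^t(K+\bar c+3t+3)$. Choose $N$ larger than this sum.

Let $x_0\in(-\frac12,0)$. Under any policy, the sequence $p_t=x_t+3t$ is nonincreasing, with steps of size at most $1$. If $p_t\ge-\frac32$ for all $t$, then $\chi_t(x_t)=1$ for all large $t$. Otherwise, the last $t$ with $p_t\ge-\frac32$ satisfies $p_t<-\frac12$, so $t\ge1$ and $\chi_t(x_t)=1$. In both cases the total discounted cost is at least $N$. Thus $v_\alpha\ge N>v_\alpha(0)$ on $(-\frac12,0)$.
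\end{example}

\section{Proof of Theorem~\ref{thm:converse}}\label{sec:converse}

We construct a model in which an $(s,S)$ policy with $s=4$ is optimal from each state in $[0,8]$. The convex part of $f$ comes from the holding cost. The concave part comes from the kink of the value function at $s$, which is spread over an interval by the demand distribution.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
There are $\theta\in\RR$ and finite measures $\nu_1,\nu_2$ on $(0,1)$ such that
\[
f(x)-f(0)+\bar cx=\theta x+p_1(x)-p_2(x),\quad x\in[0,1],\qquad\text{where } p_i(x)=\int(x-r)^+\nu_i(dr).
\]
Choose $\kappa\ge3\bar c$ so large that $\kappa\ge|\theta|$, $\alpha\kappa\ge2\nu_2((0,1))$, and $f(x)-f(0)+\bar cx\le3\kappa$ on $[0,1]$. Let $\xi$ be a random variable whose distribution equals $2\nu_2/(\alpha\kappa)$ on $(0,1)$, with the remaining mass at $1$. Then
\[
\tfrac12\alpha\kappa\,\EE(x-\xi)^+=p_2(x),\qquad x\in[0,1].
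\]
Let the distribution of $D$ be the equal mixture of the point mass at $2$ and the distribution of $3+\xi$. For a number $N\ge\kappa+\bar c$ specified below, define
\begin{align*}
\psi(z)&=(2\theta+2\kappa+\alpha\kappa)(z-5)^++2p_1(z-5)+2N(z-6)^+,\\
h(z)&=\psi(z)-(\kappa+(1-\alpha)\bar c)z+h_0,\\
H(y)&=-\kappa(y-4)+\EE\psi(y-D).
\end{align*}
The function $\psi$ is convex and nondecreasing, and it vanishes on $(-\infty,5]$. The function $h$ is convex and Lipschitz, and it tends to $+\infty$ at $\pm\infty$. The constant $h_0$ is chosen so that $\min h=0$.

Define $u(y)=0$ for $y\le4$, and
\begin{equation}\label{eq:renewal}
u(y)=H(y)+\alpha\EE u(y-D),\qquad y\ge4.
\end{equation}
The two formulas agree at $y=4$. Since $D\ge2$, they determine $u$ successively on intervals of length $2$, and by induction $\Lip(u;\RR)\le\Lip(H;\RR)/(1-\alpha)$. Direct substitution gives
\[
u(y)=-\kappa(y-4)-\tfrac12\alpha\kappa(y-6)^+,\qquad y\in[4,7].
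\]
For $x\in[0,1]$, it gives
\begin{align}
u(7+x)&=-\kappa(3+x)+\tfrac12\psi(5+x)-\tfrac12\alpha\kappa(1+x)-\tfrac12\alpha\kappa\,\EE(x-\xi)^+\notag\\
&=u(7)+f(x)-f(0)+\bar cx.\label{eq:shape}
\end{align}
Since $u(7)<-3\kappa$, the function $u$ is nonpositive on $(-\infty,8]$. It does not depend on $N$ there. Let $\ell=\Lip(u;(-\infty,8])$, and set $N=\kappa+\bar c+\ell$. On $[8,+\infty)$ the difference quotients of $H$ are at least $N-\kappa\ge\ell$. By~\eqref{eq:renewal} and induction over intervals of length $2$, those of $u$ are at least $\ell-\alpha\ell\ge0$ there.

Thus $u$ attains its minimum at some $S\in[7,8]$. Set $K=-u(S)>0$, which completes the definition of the costs. We have
\begin{equation}\label{eq:noK}
u(x)\le K+u(y),\qquad x\le y.
\end{equation}
Indeed, $u(x)\le0\le K+u(y)$ if $x\le8$, and $u$ is nondecreasing on $[8,+\infty)$.

Let $\hat v(x)=u(x)-\bar cx$ and $G(y)=\bar cy+\EE(h+\alpha\hat v)(T(y-D))$. If $y\ge4$, then $y-D\ge0$, and~\eqref{eq:renewal} yields $G(y)=G(4)+u(y)$. Now let $y\in\XX$ and $y<4$. The function $h+\alpha\hat v$ is affine on $(-\infty,4]$, with slope $-(\kappa+\bar c)$. For backorders, it follows that $G(y)-G(4)=\kappa(4-y)\ge0$. For lost sales, the difference $T(4-D)-T(y-D)$ is nonnegative, and on the event $\{D=2\}$ it equals $2\wedge(4-y)\ge(4-y)/2$. Hence
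\[
G(y)-G(4)\ge\Bigl(\frac{\kappa+\bar c}{4}-\bar c\Bigr)(4-y)\ge0.
\]
In both cases $G\ge G(4)+u$ on $\XX$. Together with~\eqref{eq:noK}, this gives
\begin{equation}\label{eq:verify}
c(x,a)+\alpha\EE\hat v(T(x+a-D))=K\one{a>0}+G(x+a)-\bar cx\ge\hat v(x)+G(4)
\end{equation}
for all $x\in\XX$ and $a\in A(x)$. For $x\in[0,8]$, the order $a=(S-x)\one{x<4}$ is feasible, attains equality in~\eqref{eq:verify}, and keeps the next state in $[0,8]$.

The function $|\hat v|$ is bounded by a multiple of $1+h$. Thus $\alpha^t\EE|\hat v(x_t)|\to0$ under every policy with a finite cost. Iterating~\eqref{eq:verify} now shows that $v_\alpha=\hat v+G(4)/(1-\alpha)$ on $[0,8]$. By~\eqref{eq:shape}, the function $v_\alpha(7+x)-f(x)$ is constant on $[0,1]$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:multi} and Corollary~\ref{cor:demand}}\label{sec:multi}

When $g$ is Lipschitz and $\nu$ is finite, the right side of~\eqref{eq:coupling} can be bounded without locating the trajectory. For this reason, neither independence of demands nor the existence of an optimal policy is needed.

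\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Extend the model to $\RR^n$ by using~\eqref{eq:extended} for each commodity. The function $C$ is nondecreasing in each coordinate, so the values at the original states are unchanged. The policy that never orders shows that $v_\alpha$ is finite on $\RR^n$.

Fix a commodity $i$, and omit this index from its parameters and demands. Define a measure $\sigma_i$ by
\[
\int f\,d\sigma_i=\sum_{t=0}^\infty\alpha^t\sum_{k\in\Gamma_t}\EE\Bigl[\int f(u+\bS_{t+1}-k)\,\nu(du)+\frac{\ell}{1-\alpha}\bigl(f(\bar x+\bS_t-k)+f(\bS_{t+1}-k)\bigr)\Bigr],
\]
where the term containing $\bar x$ is omitted if $\bar x=+\infty$. The set $\Gamma_t$ has at most $t+2$ elements, and $\sum_t(t+2)\alpha^t\le2/(1-\alpha)^2$. Hence a convex function $\Psi_i$ with $\Psi_i''=\sigma_i$ exists and satisfies~\eqref{eq:mass}. Interchanging the sums over $s$ and $t$ shows that, for any orders, the expected discounted sum of the right sides of~\eqref{eq:coupling} is at most $\int\Lambda_\varepsilon(u-x)\,\sigma_i(du)=\Delta_\varepsilon\Psi_i(x)$.

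Let $x,e\in\RR^n$, and let $(a_t)$ be any adapted orders from $x$, with a finite cost $J$. If $e_i\ne0$, apply Lemma~\ref{lem:coupling} to commodity $i$ with $\varepsilon=|e_i|$, and put $d_{t,i}=\operatorname{sign}(e_i)\delta_{t,i}$. If $e_i=0$, put $d_{t,i}=0$. The orders $a_t-d_t$ from $x+e$ and $a_t+d_t$ from $x-e$ are feasible and adapted, and $C(a_t-d_t)+C(a_t+d_t)\le2C(a_t)$. Therefore
\[
v_\alpha(x+e)+v_\alpha(x-e)\le2J+\sum_{i=1}^n\Delta_{|e_i|}\Psi_i(x_i).
\]
Taking the infimum over the orders shows that $\Phi(x)=\sum_i\Psi_i(x_i)-v_\alpha(x)$ is midpoint convex on $\RR^n$. It is locally bounded above, and so it is convex.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:demand}]
We work with the extended model and write $\|\cdot\|$ for the supremum norm on $\RR$. Let $\ell_\alpha=\ell/(1-\alpha)$, and let $\rho$ be the stop-loss distance in the statement. The maps in~\eqref{eq:extended} are nonexpansive. By using the same orders from two initial states, we see that $v_\alpha$ and the finite-horizon values $v_{N,\alpha}$ are $\ell_\alpha$-Lipschitz. Since $\ell+\alpha\ell_\alpha=\ell_\alpha$, value iteration gives
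\[
\|v_{N+1,\alpha}-\tilde v_{N+1,\alpha}\|\le\ell_\alpha(\EE D+\EE\tilde D)+\alpha\|v_{N,\alpha}-\tilde v_{N,\alpha}\|.
\]
Hence $\|v_\alpha-\tilde v_\alpha\|<+\infty$.

The function $g=h\circ T$ satisfies $(g'')^+(\RR)\le2\ell$. The preceding proof with $n=1$ thus gives $(v_\alpha'')^+(\RR)\le8\ell/(1-\alpha)^3$. The function $F=(h+\alpha v_\alpha)\circ T$ is DC and $\ell_\alpha$-Lipschitz. The composition with $T$ creates at most one new kink, of size at most $\ell_\alpha$. Therefore
\begin{gather*}
(F'')^+(\RR)\le2\ell+\frac{8\ell}{(1-\alpha)^3}+\ell_\alpha\le\frac{11\ell}{(1-\alpha)^3},\\
|F''|(\RR)\le2(F'')^+(\RR)+2\ell_\alpha\le\frac{24\ell}{(1-\alpha)^3}.
\end{gather*}
For $y\in\RR$ and $d\ge0$, Taylor's formula reads
\[
F(y-d)=F(y)-F'_-(y)\,d+\int_{(-\infty,y)}\bigl(d-(y-u)\bigr)^+F''(du).
\]
Since $|\EE D-\EE\tilde D|\le\rho$, it follows that $|\EE F(y-D)-\EE F(y-\tilde D)|\le25\ell\rho/(1-\alpha)^3$. We have $W_\alpha(y)=\EE F(y-D)$, so the equations~\eqref{eq:bellman} for the two demands imply
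\[
\|v_\alpha-\tilde v_\alpha\|\le\frac{25\ell\rho}{(1-\alpha)^3}+\alpha\|v_\alpha-\tilde v_\alpha\|.
\]
The norm is finite, and the corollary follows.
\end{proof}

\end{document}
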